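# The Shapley Value of a Random Parking Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parking games, introduced by Elder, Harris, Kretschmann, and Martínez Mori, divide the total displacement of a parking function among its cars by means of the Shapley value. We determine what the cars pay when the parking function is uniformly random and its length $n$ tends to infinity. Sorted by preference and divided by $\sqrt n$, the cost-shares converge in distribution to an explicit functional $\Phi$ of the Brownian excursion (in Skorokhod's $M_1$ topology, after padding with zeros on the left). The rescaled share of a given car and the rescaled largest share converge with all moments. The limit $\Phi$ determines the excursion, but it is discontinuous. Its jumps are upward and dense, and the expected number of jumps in $(0,1)$ larger than $\delta$ is exactly $\delta^{-2}\exp(-\delta^2/2)$. We also find the mean of $\Phi$ in closed form, and a recursion for all moments of the limiting share of a given car.

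## 1 Introduction

Suppose that $n$ cars enter, one after another, a one-way street whose spots are labeled by $[n]=\{1,\dots,n\}$. Car $i$ prefers spot $a_i$ and takes the first free spot at or beyond it. If every car finds a spot, then $\alpha=(a_1,\dots,a_n)$ is a *parking function* (Konheim and Weiss, 1966). The distance a car travels past its preferred spot is its *displacement*.

Individual displacements depend on the order of arrival, but their sum does not. Elder et al. (2024) proposed to share this sum according to the Shapley value, under which a car pays its displacement averaged over all arrival orders. They gave a polynomial-time algorithm for these cost-shares.

The shares can look quite unlike the congestion on the street. Take $\alpha=(1,1,2,3,\dots,n-1)$, for which exactly one car drives past each spot but the last. When only some of the cars park, spot $k-1$ is passed precisely if cars $1,\dots,k$ are all present, and the Shapley value splits this unit of cost equally among them. Thus car $i$ pays
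$$\sum_{k=\max\{i,2\}}^n\frac1k .$$
The traffic is constant along the street, yet the price falls from about $\ln n$ to $1/n$. What do the prices look like for a typical parking function?

### 1.1 Summary of Results

We answer this question for a uniformly random parking function as $n\to\infty$.

We first define a transform $T$ that turns a traffic profile into a price profile (Definition 3.1), and we show that it is injective (Theorem 3.4). It gives the asymptotic Shapley value of every sequence of parking functions whose rescaled traffic profiles converge uniformly with bounded $1/3$-Hölder norm (Theorem 3.6).

We then study $\Phi=T\mathbf e$, where $\mathbf e$ is the standard Brownian excursion. Its mean is
$$\mathbb E\,\Phi(x)=\sqrt{\frac{\pi(1-x)}2}+\sqrt{\frac{2x}{\pi}}\Big(\operatorname{artanh}\sqrt{1-x}-2\sqrt{1-x}\Big),\qquad 0<x\le 1 \tag{1}$$
(Theorem 3.11). This function is not monotone: the highest expected price occurs about $0.78\%$ of the way down the street. For an independent uniform $U\in[0,1]$, we compute all moments of $\Phi(U)$ recursively, the first two being $\sqrt{\pi/8}$ and $2/3$ (Theorem 3.10). We also show that $\Phi$ has a dense set of upward jumps, and we find the exact expected number above each size (Theorem 3.12).

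Our main result is that $\Phi$ is the scaling limit of the Shapley value of a uniformly random parking function (Theorem 3.13). After division by $\sqrt n$, the share of a given car tends to $\Phi(U)$ and the largest share tends to $\sup\Phi$, in distribution and with all moments.

The closest earlier work concerns hashing with linear probing. Flajolet et al. (1998) found the limit law of the total displacement, which is the sum of the cost-shares. Janson (2005) and Viola (2005) studied the law of the displacement of one car. A cost-share is the conditional expectation of that displacement given the preferences, so its law cannot be read from theirs. Chassaing and Louchard (2002) showed that, when $\lambda\sqrt n$ spots remain free, the runs of occupied spots are described by the fragmentation of Bertoin (2000), which comes from adding a drift to $\mathbf e$. We owe to these two papers the scaling and the use of a drift. Chassaing and Marchand (2004) applied this description to costs summed over arrivals. Here we must instead condition on the preferences, follow each car separately, and control all cars and all arrival times at once. To our knowledge, neither the Shapley value of a random parking game nor the process $\Phi$ has been studied before.

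### 1.2 Organization

Section 2 collects what we need about parking games and the Brownian excursion. Section 3 constructs the limit, computes its statistics, and proves convergence. Section 4 closes with a comparison and some open questions.

## 2 Background

### Notation

We write $\mathrm{PF}_n$ for the set of parking functions of length $n$, $\mathrm{PF}^\uparrow_n$ for the weakly increasing ones, and $\alpha'$ for the weakly increasing rearrangement of $\alpha$. For $f:[0,1]\to\mathbb R$, let
$$\|f\|=\sup_{s<t}\frac{|f(t)-f(s)|}{(t-s)^{1/3}} .$$
Let $\mathcal E$ be the set of nonnegative $f$ with $f(0)=f(1)=0$ and $\|f\|<\infty$.

A function is *càdlàg* if it is right-continuous with left limits. We extend càdlàg functions on $[0,1]$ by zero to $[-1,0)$, so that $g(0-)=0$, and *$M_1$ convergence* refers to Skorokhod's $M_1$ topology on $[-1,1]$. We use three standard facts about it (Whitt, 2002, Chapter 12):

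- Nondecreasing càdlàg functions converge in $M_1$ if they converge to a càdlàg limit on a dense set containing both endpoints.
- $M_1$ convergence is preserved by adding a sequence that converges uniformly to a continuous function.
- The $M_1$ distance is at most the uniform distance.

### 2.1 Parking Games

Let $\alpha\in\mathrm{PF}_n$. For $S\subseteq[n]$ and $0\le t\le n$, put
$$W_S(t)=|\{j\in S:a_j\le t\}|-t .$$
Let the cars of $S$ park in any order, and let $y_t$ of them drive past spot $t$. Then $y_0=0$ and $y_t=(y_{t-1}+W_S(t)-W_S(t-1))^+$, so $y_t=W_S(t)-\min_{s\le t}W_S(s)$. Hence spot $t$ stays free exactly when $W_S(t)<\min_{s<t}W_S(s)$. A car $i\notin S$ that arrives next therefore parks in spot
$$N_S(a_i)=\min\Big\{t\ge a_i: W_S(t)<\min_{s<a_i}W_S(s)\Big\}. \tag{2}$$

The *parking game* $c_\alpha$ assigns to each $S$ the total displacement of its cars when they park alone. Its *Shapley value* is
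$$\phi_i(c_\alpha)=\mathbb E\,[c_\alpha(S\cup\{i\})-c_\alpha(S)]=\mathbb E\,[N_S(a_i)-a_i],$$
where $S$ is the set of cars preceding $i$ in a uniformly random order.

The number of cars that pass spot $t$ when all of them park is $q(t)=W_{[n]}(t)$. The *traffic profile* $Q_\alpha\in\mathcal E$ is the piecewise linear function with $Q_\alpha(t/n)=q(t)/\sqrt n$. It determines $\alpha'$. The *price profile* is
$$\Phi_\alpha(x)=\frac{\phi_{i_n(x)}(c_{\alpha'})}{\sqrt n},\qquad i_n(x)=\min\{\lfloor nx\rfloor+1,n\},\quad x\in[0,1].$$
It lists the cost-shares in order of preference.

### 2.2 The Brownian Excursion

A Brownian excursion on an interval is the norm of a three-dimensional Brownian bridge from $0$ to $0$ on that interval. We write $\mathbf e$ for the excursion on $[0,1]$.

**Lemma 2.1.** *Let $\alpha$ be uniform in $\mathrm{PF}_n$. Then $Q_\alpha\to\mathbf e$ in distribution for the uniform topology, and $\sup_n\mathbb E\|Q_\alpha\|^r<\infty$ for every $r\geq 1$.*

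*Proof.* The convergence is known; see Chassaing and Marckert (2001) and Diaconis and Hicks (2017, Theorem 15).

By Pollak's argument (Riordan, 1969), $\alpha$ can be obtained from $n$ independent uniform elements of $[n+1]$ by applying the unique rotation modulo $n+1$ that gives a parking function. Let $X(t)+t$ count the unrotated elements that are at most $t$, and let $g_n$ be piecewise linear with $g_n(t/(n+1))=X(t)/\sqrt n$. A rotated interval is a union of at most two intervals, and interpolation costs at most a factor $3$. Thus $\|Q_\alpha\|\le6\|g_n\|$.

An increment of $X$ over $\ell\ge1$ steps is distributed as $\mathrm{Bin}(n,\ell/(n+1))-\ell$. Hence $\mathbb E|g_n(t)-g_n(s)|^{2r}\le C_r|t-s|^r$ for every positive integer $r$. For $r>3$ we have $1/3<(r-1)/(2r)$, so Kolmogorov's criterion (Revuz and Yor, 1999, Theorem I.2.1) bounds $\mathbb E\|g_n\|^{2r}$ uniformly in $n$. ∎

By Fatou's lemma, $\|\mathbf e\|$ also has all moments. In particular, $\mathbf e\in\mathcal E$ almost surely.

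Let $R$ be the norm of a three-dimensional Brownian motion started at $0$, and let $\sigma_\lambda$ be the time of its last visit to $\lambda\ge0$. The following facts are standard consequences of the theorem of Pitman (1975) and Itô's excursion theory (Revuz and Yor, 1999, Chapters VI and XII).

- **(B1)** $\sigma$ is a subordinator with no drift, Lévy measure $(2\pi s^3)^{-1/2}\,ds$, and potential measure $(2\pi t)^{-1/2}\,dt$.
- **(B2)** Given $\sigma$, the paths $R-\lambda$ on the jump intervals $[\sigma_{\lambda-},\sigma_\lambda]$ are independent Brownian excursions.
- **(B3)** For fixed $\lambda$, the process $R(\sigma_\lambda+\cdot)-\lambda$ is a copy of $R$ independent of $\sigma_\lambda$.

## 3 Random Parking Games

### 3.1 From Traffic to Prices

For $f\in\mathcal E$ and $\lambda>0$, let $f_\lambda(t)=f(t)-\lambda t$ and $\underline f_\lambda(x)=\min_{s\le x}f_\lambda(s)$. The level sets of $\underline f_\lambda$ partition $[0,1]$ into closed intervals, possibly single points, which we call *$\lambda$-blocks*. Let $[G_\lambda(x),D_\lambda(x)]$ be the $\lambda$-block containing $x$. Then $D_\lambda(1)=1$, and for $x<1$,
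$$D_\lambda(x)=\inf\{t>x: f_\lambda(t)<f_\lambda(s)\text{ for all }s\le x\}. \tag{3}$$

**Definition 3.1 (Shapley transform).** For $f\in\mathcal E$ and $x\in[0,1]$, let
$$Tf(x)=\int_0^\infty\big(D_\lambda(x)-x\big)\,d\lambda .$$

As we will see, $D_\lambda(x)$ is where a car preferring position $x$ parks when $\lambda\sqrt n$ cars have yet to arrive. The integral is in the spirit of the diagonal formula of Aumann and Shapley (1974).

**Example 3.2.** Let $f(x)=\min\{x,1-x\}$. For $\lambda<1$ the only block of positive length is $[0,1/(1+\lambda)]$, and for $\lambda>1$ there is none. Therefore $Tf(x)=\ln2-x$ for $x\le1/2$, and $Tf(x)=x-1-\ln x$ for $x\ge1/2$. Both $f$ and $Tf$ have integral $1/4$.

**Lemma 3.3.** *The quantity $D_\lambda(x)$ is nonincreasing in $\lambda$, and it is nondecreasing and right-continuous in $x$. Moreover,*
$$D_\lambda(x)-G_\lambda(x)\le\min\{1,(\|f\|/\lambda)^{3/2}\}. \tag{4}$$
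*The function $Tf$ is càdlàg and satisfies $0\le Tf\le3\|f\|$, $Tf(1)=0$, and*
$$Tf(x-)=\int_0^\infty\big(D_\lambda(x-)-x\big)\,d\lambda\le Tf(x).$$

*Proof.* The first sentence follows from (3) and the continuity of $\underline f_\lambda$. At both ends of a block $[G,D]$ we have $f_\lambda=\underline f_\lambda$. (For $D=1$, note that $f_\lambda(1)=-\lambda$ is the minimum of $f_\lambda$.) Hence
$$\lambda(D-G)=f(D)-f(G)\le\|f\|(D-G)^{1/3},$$
which gives (4). The right side of (4) has integral $3\|f\|$, and the rest follows by dominated convergence. ∎

Traffic and price are mirror images of each other: one integrates the distance to the left end of a block, and the other the distance to the right end.

**Theorem 3.4.** *For $f\in\mathcal E$, $x\in[0,1]$, and $\lambda>0$,*
$$f(x)=\int_0^\infty\big(x-G_\mu(x)\big)\,d\mu
\qquad\text{and}\qquad
\min_{t\in[x,1]}\big(Tf(t)+\lambda t\big)=\int_0^\lambda D_\mu(x)\,d\mu .$$
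*In particular, $T$ is injective on $\mathcal E$.*

*Proof.* The function $\mu\mapsto\max_{s\le x}\,[f(x)-f(s)-\mu(x-s)]$ is convex and Lipschitz. It equals $f(x)$ at $0$ and tends to $0$ at infinity. The maximum is attained at $s=G_\mu(x)$, so $G_\mu(x)-x$ is a subgradient. Integration gives the first identity.

For the second, write
$$Tf(t)+\lambda t=\int_0^\lambda D_\mu(t)\,d\mu+\int_\lambda^\infty\big(D_\mu(t)-t\big)\,d\mu .$$
For $t\ge x$ this is at least $\int_0^\lambda D_\mu(x)\,d\mu$. Equality holds at $t=D_\lambda(x)$, since then $D_\mu(t)=D_\mu(x)$ for $\mu\le\lambda$ and $D_\mu(t)=t$ for $\mu\ge\lambda$.

Thus, for almost every $\mu$, the function $Tf$ determines $D_\mu$ at all rational points, and hence everywhere by right-continuity. The level sets of $D_\mu$ are the $\mu$-blocks, so the first identity recovers $f$. ∎

For $f=\mathbf e$, the blocks form the fragmentation of Bertoin (2000). The sum $\mathbf e(x)+T\mathbf e(x)$ is then the time integral of the size of the fragment containing $x$, the kind of quantity that defines heights in the cut-tree of Bertoin and Miermont (2013). The first identity above is a deterministic counterpart of the formula by which Kortchemski and Thévenin (2023) build an excursion from that tree.

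### 3.2 Cost-shares on a Long Street

Let $\alpha\in\mathrm{PF}^\uparrow_n$, $i\in[n]$, and $0<\lambda\le\sqrt n$. Let $S\subseteq[n]\setminus\{i\}$ omit each of the other cars independently with probability $\varepsilon=\lambda/\sqrt n$, and put
$$p_i(\lambda)=\mathbb E\,N_S(a_i)/n .$$

**Lemma 3.5.** *Let $K\ge\max\{1,\|Q_\alpha\|\}$ and $\delta_n=n^{5/2}\exp(-n^{1/4}/8)$.*

1. *We have $\displaystyle \frac{\phi_i(c_\alpha)}{\sqrt n}=\int_0^{\sqrt n}\Big(p_i(\lambda)-\frac{a_i}n\Big)\,d\lambda$.*
2. *The quantity $p_i(\lambda)$ is nondecreasing in $i$.*
3. *For $\Lambda>0$, the range $\lambda\ge\Lambda$ contributes at most $2(2K)^{3/2}\Lambda^{-1/2}+\delta_n$ to the integral. Consequently, $\sup\Phi_\alpha\le6K+\delta_n$.*

*Proof.* Part 1 is the formula of Owen (1972). Give the cars independent uniform arrival times in $[0,1]$, condition on car $i$ arriving at time $1-\varepsilon$, and substitute $\varepsilon=\lambda/\sqrt n$.

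For Part 2, let $i<j$ and $S\subseteq[n]\setminus\{i,j\}$. It suffices to check that
$$N_S(a_i)\le N_S(a_j)\qquad\text{and}\qquad N_{S\cup\{j\}}(a_i)\le N_{S\cup\{i\}}(a_j).$$
The first inequality holds because $a_i\le a_j$. If it is strict, then neither car affects the other, and the second follows. Otherwise, both sides of the second equal the next free spot after $N_S(a_i)$.

For Part 3, let $\ell_0=n(2K/\lambda)^{3/2}$ and suppose that $N_S(a_i)-a_i>\ell_0$. Then $a_i$ lies in a maximal run $I=\{g+1,\dots,g+\ell\}$ of occupied spots with $\ell>\ell_0$. Exactly $\ell$ cars of $S$ prefer a spot in $I$. So at least $\ell$ cars other than $i$ prefer a spot in $I$, and the number of them omitted from $S$ is at most
$$q(g+\ell)-q(g)\le K\sqrt n\,(\ell/n)^{1/3}\le\varepsilon\ell/2 .$$
For fixed $I$, this has probability at most $\exp(-\varepsilon\ell/8)$ by Chernoff's bound. There are at most $n^2$ intervals, and $\varepsilon\ell_0=(2K)^{3/2}\sqrt{n/\lambda}\ge n^{1/4}$. Therefore
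$$0\le p_i(\lambda)-a_i/n\le(2K/\lambda)^{3/2}+n^2\exp(-n^{1/4}/8).$$
Integration proves the first claim. For the second, take $\Lambda=2K$ and bound the integrand by $1$ for $\lambda<\Lambda$. ∎

**Theorem 3.6.** *Let $\alpha_n\in\mathrm{PF}_n$, where $n$ tends to infinity along any sequence. Suppose that $Q_{\alpha_n}\to f$ uniformly and $\sup_n\|Q_{\alpha_n}\|<\infty$. Then, whenever $x_n\to x$ in $[0,1]$,*
$$Tf(x-)\le\liminf_n\Phi_{\alpha_n}(x_n)\le\limsup_n\Phi_{\alpha_n}(x_n)\le Tf(x). \tag{5}$$
*Moreover, $\Phi_{\alpha_n}\to Tf$ in $M_1$, and $\sup\Phi_{\alpha_n}\to\sup Tf$.*

*Proof.* Clearly $f\in\mathcal E$. We may assume that $\alpha_n$ is weakly increasing, and we let $K\ge1$ bound the norms. For every $j$ we have $0\le j-a_j\le q(a_j)\le K\sqrt n$. Writing $i=i_n(x_n)$, we get $a_i/n\to x$.

Fix $\lambda>0$, and let $S$ be the random set defining $p_i(\lambda)$. With $Z_k=|[k]\setminus S|$, we have $W_S(t)=q(t)-Z_{t+q(t)}$. The variance of $Z_n$ is at most $\lambda\sqrt n$. By Kolmogorov's maximal inequality, the event
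$$\mathcal A_n=\Big\{\max_{k\le n}|Z_k-\varepsilon k|\le n^{3/8}\Big\}$$
has probability tending to $1$. For any choice of outcomes $S_n\in\mathcal A_n$,
$$\max_{0\le t\le n}\big|W_{S_n}(t)/\sqrt n-f_\lambda(t/n)\big|\longrightarrow0. \tag{6}$$

Let $t^*\ge x$ be a limit point of $N_{S_n}(a_i)/n$. If $t>x$ and $f_\lambda(t)<\underline f_\lambda(x)$, then (2) and (6) give $N_{S_n}(a_i)\le\lceil nt\rceil$ for large $n$. Hence $t^*\le D_\lambda(x)$.

In the other direction, (2) and (6) give $f_\lambda(t^*)\le\underline f_\lambda(x)$. For $\mu>\lambda$ and $s\le y<x$, it follows that $f_\mu(t^*)<f_\mu(s)$. Hence $D_\mu(y)\le t^*$. Since the outcomes $S_n$ were arbitrary and $0\le N_S(a_i)/n\le1$, we conclude that
$$D_\mu(x-)\le\liminf_n p_i(\lambda)\le\limsup_n p_i(\lambda)\le D_\lambda(x)\qquad\text{for all }\mu>\lambda .$$
By monotonicity, $\sup_{\mu>\lambda}D_\mu(x-)=D_\lambda(x-)$ for all but countably many $\lambda$. Fatou's lemma now gives, for each $\Lambda>0$,
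$$\int_0^\Lambda D_\lambda(x-)\,d\lambda\le\liminf_n\int_0^\Lambda p_i(\lambda)\,d\lambda\le\limsup_n\int_0^\Lambda p_i(\lambda)\,d\lambda\le\int_0^\Lambda D_\lambda(x)\,d\lambda. \tag{7}$$
Subtract $\Lambda a_i/n\to\Lambda x$ and let $\Lambda\to\infty$. By (4) and Part 3 of Lemma 3.5, we obtain (5).

By Part 2 of Lemma 3.5, the functions $x\mapsto\int_0^\Lambda p_{i_n(x)}(\lambda)\,d\lambda$, extended by zero, are nondecreasing. By (7), they converge to $\int_0^\Lambda D_\lambda(x)\,d\lambda$ at its continuity points, which include $\pm1$. So they converge in $M_1$. The functions $\Lambda a_{i_n(x)}/n$, extended by zero, converge uniformly to $\Lambda x^+$, and subtracting them preserves $M_1$ convergence. The omitted tails are uniformly small for large $\Lambda$ and $n$. Hence $\Phi_{\alpha_n}\to Tf$ in $M_1$.

Finally, applying (5) to convergent subsequences of maximizers gives $\limsup_n\sup\Phi_{\alpha_n}\le\sup Tf$. Applying it at the continuity points of $Tf$ gives the matching lower bound, because these points are dense, $Tf$ is right-continuous, and $Tf(1)=0$. ∎

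### 3.3 Self-similarity

From now on $\Phi=T\mathbf e$, and blocks are those of $\mathbf e$ unless stated otherwise. Since $\sup\Phi\le3\|\mathbf e\|$, all moments of $\sup\Phi$ are finite. We decompose $\Phi$ by following the block that contains $0$. The probabilistic ingredients go back to Bertoin (2000); see Basdevant (2005) for the left-to-right order of the blocks, and Broutin and Marckert (2023) for related recursive decompositions. We derive the form we need from (B1)–(B3).

**Lemma 3.7.** *Let $f\in\mathcal E$, $\lambda>0$, and $0\le u<v\le1$. Suppose that $f_\lambda\ge0$ on $[0,v]$ and $f_\lambda(u)=f_\lambda(v)=0$. Put $\Delta=v-u$ and $g(y)=\Delta^{-1/2}f_\lambda(u+\Delta y)$. Then, for $x=u+\Delta y\in[u,v)$, the blocks of $f$ satisfy*
$$\int_\lambda^\infty\big(D_\mu(x)-x\big)\,d\mu=\sqrt\Delta\;Tg(y).$$

*Proof.* Let $\mu>0$. On $[0,v]$ we have $f_{\lambda+\mu}(s)\ge-\mu s$, with equality at $u$ and $v$. So when computing $D_{\lambda+\mu}(x)$ from (3), we may restrict both $s$ and $t$ to $[u,v]$. There,
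$$f_{\lambda+\mu}(u+\Delta r)=\sqrt\Delta\,\big(g(r)-\mu\sqrt\Delta\,r\big)-\mu u .$$
Hence $D_{\lambda+\mu}(x)-x=\Delta\big(D^g_{\mu\sqrt\Delta}(y)-y\big)$, where $D^g$ refers to $g$. Now integrate over $\mu$. ∎

By time inversion, we may take $\mathbf e(s)=sR(1/s-1)$. Put
$$\xi_\lambda=\frac1{1+\sigma_\lambda}.$$
This process decreases from $1$ to $0$. We have $\mathbf e(s)\ge\lambda s$ on $[0,\xi_{\lambda-}]$, with equality at $\xi_\lambda$ and $\xi_{\lambda-}$, and $D_\lambda(0)=\xi_{\lambda-}$. Each jump of $\xi$ detaches a *piece* $w=[u_w,v_w)=[\xi_\lambda,\xi_{\lambda-})$, of length $|w|$.

Use (B1) and the compensation formula, with the substitutions $t=1/v-1$ and $s=1/u-1/v$. For nonnegative measurable $h$, this gives
$$\mathbb E\int_0^\infty h(\xi_\lambda)\,d\lambda=\frac1{\sqrt{2\pi}}\int_0^1\frac{h(v)\,dv}{v^{3/2}(1-v)^{1/2}}, \tag{8}$$
$$\mathbb E\sum_w h(u_w,v_w)=\frac1{2\pi}\iint_{0<u<v<1}\frac{h(u,v)\,du\,dv}{u^{1/2}(v-u)^{3/2}(1-v)^{1/2}}. \tag{9}$$

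**Lemma 3.8.** *There are processes $\mathbf e_w$ that, given $\xi$, are independent standard Brownian excursions, and for which*
$$\Phi(x)=C(x)+\sum_w\Psi_w(x)\qquad\text{for all }x\in[0,1], \tag{10}$$
*where*
$$C(x)=\int_0^\infty(\xi_\lambda-x)^+\,d\lambda,\qquad \Psi_w(x)=\mathbf 1_w(x)\sqrt{|w|}\;T\mathbf e_w\Big(\frac{x-u_w}{|w|}\Big).$$
*Moreover, for fixed $\lambda>0$ and $x$, given $\xi_\lambda=v>x$, the variable $Y_\lambda=\int_\lambda^\infty(D_\mu(x)-x)\,d\mu$ has the law of $\sqrt v\,\Phi(x/v)$.*

*Proof.* On a piece $[u,v)$ detached at time $\lambda$, we have $\mathbf e(s)-\lambda s=s\,\beta(1/s-1/v)$. Here $\beta$ is the excursion of length $1/u-1/v$ provided by (B2). If $\beta$ is replaced by a one-dimensional Brownian bridge of that length, then the resulting process has covariance
$$st\,\frac{(1/t-1/v)(1/u-1/s)}{1/u-1/v}=\frac{(s-u)(v-t)}{v-u}\qquad(u\le s\le t\le v),$$
so it is a Brownian bridge on $[u,v]$. Applying this to three coordinates shows that $\mathbf e(s)-\lambda s$ is a Brownian excursion on $[u,v]$. Let $\mathbf e_w$ be its rescaling to $[0,1]$.

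Equation (10) is immediate at $x=0$ and $x=1$. For $0<x<1$, let $\tau=\inf\{\lambda:\xi_\lambda\le x\}$, so that $\xi_\tau\le x\le\xi_{\tau-}$. For $\mu<\tau$ we have $D_\mu(x)=D_\mu(0)=\xi_{\mu-}$. Hence $\Phi(x)=C(x)+Y_\tau$. If $x=\xi_{\tau-}$, then $x$ lies in no piece and $D_\tau(x)=x$, so $Y_\tau=0$. Otherwise, $x$ lies in the piece $w$ detached at time $\tau$, and $Y_\tau=\Psi_w(x)$ by Lemma 3.7.

Finally, (B3) and Brownian scaling show that, given $\xi_\lambda=v$, the process $\mathbf e(s)-\lambda s$ is a Brownian excursion on $[0,v]$. The last claim follows from Lemma 3.7 with $u=0$. ∎

**Lemma 3.9.** *Let $F_k(x)=\mathbb E\,\Phi(x)^k$, with $F_0=1$. For $k\ge1$ and $0\le x<1$,*
$$F_k(x)=\frac k{\sqrt{2\pi}}\int_x^1\frac{(v-x)\,v^{k/2-2}}{\sqrt{1-v}}\,F_{k-1}\Big(\frac xv\Big)dv+\frac1{2\pi}\int_0^x\!\!\int_x^1\frac{(v-u)^{(k-3)/2}}{\sqrt{u(1-v)}}\,F_k\Big(\frac{x-u}{v-u}\Big)dv\,du. \tag{11}$$
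*Furthermore, $\mathbb P(\Phi(0)>y)=\exp(-y^2/2)$ for $y\ge0$.*

*Proof.* Let $\tau$ be as above, with $\tau=\infty$ and $Y_\tau=0$ if $x=0$. Differentiating $Y_\lambda^k$ in $\lambda$ gives
$$\Phi(x)^k=k\int_0^\infty(\xi_\lambda-x)^+\,Y_\lambda^{k-1}\,d\lambda+Y_\tau^k,\qquad Y_\tau^k=\sum_w\Psi_w(x)^k .$$
Taking expectations with Lemma 3.8, (8), and (9) yields (11).

At $x=0$, equation (11) reads $F_k(0)=\frac k{\sqrt{2\pi}}B(\frac k2,\frac12)F_{k-1}(0)$, where $B$ is the beta function. Thus $F_k(0)=2^{k/2}\Gamma(\frac k2+1)$. These are the moments of the Rayleigh law, and they determine it. ∎

The Rayleigh law of $\Phi(0)=\int_0^\infty\xi_\lambda\,d\lambda$ is known from the study of cut-trees; see Bertoin and Miermont (2013).

### 3.4 Moments, Mean, and Jumps

Let $U$ be uniform on $[0,1]$ and independent of $\mathbf e$. Put
$$m_{k,j}=\mathbb E\big[U^j\Phi(U)^k\big],\qquad b_{k,j}=\frac{\Gamma(j+\frac{k+1}2)}{j!}\,m_{k,j},\qquad\gamma_r=\frac1{4^r}\binom{2r}r .$$

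**Theorem 3.10.** *We have $b_{0,j}=\Gamma(j+\frac12)/(j+1)!$ and, for $k\ge1$ and $j\ge0$,*
$$(2j+k)\,b_{k,j}=\frac k{\sqrt2}\Big((2j+k)\,b_{k-1,j}-(2j+2)\,b_{k-1,j+1}\Big)+\sum_{i=0}^{j-1}\gamma_{j-i}\,b_{k,i}. \tag{12}$$
*The moments $m_{k,0}$ determine the law of $\Phi(U)$. The first three are*
$$\sqrt{\frac\pi8},\qquad\frac23,\qquad\frac{181\sqrt{2\pi}}{480}.$$

*Proof.* Multiply (11) by $x^j$ and integrate over $x$. Substitute $x=vy$ in the first term. In the second, substitute $x=u+(v-u)y$ and expand $x^j$. Beta and Dirichlet integrals give
$$\Gamma\big(j+\tfrac{k+3}2\big)\,m_{k,j}=\frac k{\sqrt2}\,\Gamma\big(j+\tfrac k2+1\big)\,(m_{k-1,j}-m_{k-1,j+1})+\frac1{2\sqrt\pi}\sum_{i=0}^j\binom ji\Gamma\big(j-i+\tfrac12\big)\Gamma\big(i+\tfrac{k+1}2\big)\,m_{k,i}.$$
Multiply by $2/j!$, use $\Gamma(r+\frac12)=\sqrt\pi\,r!\,\gamma_r$, and move the term $i=j$ to the left. This gives (12).

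For $j=0$, equation (12) implies $b_{k,0}\le k\,b_{k-1,0}/\sqrt2$. So $m_{k,0}\le2^{k/2}\Gamma(\frac k2+1)$, and the moments determine the law. The stated values follow from
$$b_{1,0}=\frac{\sqrt{2\pi}}4,\quad b_{1,1}=\frac{\sqrt{2\pi}}{12},\quad b_{1,2}=\frac{41\sqrt{2\pi}}{960},\quad b_{2,0}=\frac{\sqrt\pi}3,\quad b_{2,1}=\frac{59\sqrt\pi}{480},\quad b_{3,0}=\frac{181\sqrt{2\pi}}{480}.$$
∎

**Theorem 3.11.** *The mean of $\Phi(x)$ is given by (1). It increases from $\sqrt{\pi/2}$ at $x=0$ to a unique maximum, located numerically at $x\approx0.0078$, and then decreases to $0$. Each fixed $x\in(0,1]$ is almost surely a continuity point of $\Phi$.*

*Proof.* For $k=1$ we have $b_{1,j}=m_{1,j}$, and (12) becomes
$$(2j+2)\,m_{1,j}-\sum_{i=0}^j\gamma_{j-i}\,m_{1,i}=\frac{\sqrt2\,\Gamma(j+\frac32)}{(j+2)!}.$$
Let $H(z)=\int_0^1F_1(x)(1-zx)^{-1}dx$, which equals $\sum_jm_{1,j}z^j$ for $|z|<1$. Summing over $j$ gives
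$$2zH'(z)+\Big(2-\frac1{\sqrt{1-z}}\Big)H(z)=\frac{\sqrt{2\pi}}{(1+\sqrt{1-z})^2}.$$
With $z=\sin^2\theta$, this reads
$$\frac d{d\theta}\Big[\sin\theta\,(1+\cos\theta)\,H\Big]=\frac{\sqrt{2\pi}\cos\theta}{1+\cos\theta}.$$
The bracket vanishes at $\theta=0$, so it equals $\sqrt{2\pi}\,(\theta-\tan\frac\theta2)$. That is,
$$H(z)=\sqrt{2\pi}\left(\frac{\arcsin\sqrt z}{\sqrt z\,(1+\sqrt{1-z})}-\frac1{(1+\sqrt{1-z})^2}\right),$$
and this holds on $\mathbb C\setminus[1,\infty)$ by analytic continuation.

Let $0<x<1$ and $L(x)=\operatorname{artanh}\sqrt{1-x}$. As $z\to1/x$ from the upper half-plane,
$$\frac{\arcsin\sqrt z}{\sqrt z}\to\sqrt x\,\Big(\frac\pi2+\mathrm iL(x)\Big),\qquad\frac1{1+\sqrt{1-z}}\to\sqrt x\,\big(\sqrt x+\mathrm i\sqrt{1-x}\big).$$
By Stieltjes inversion, for almost every $x$,
$$F_1(x)=\frac{\operatorname{Im}H(1/x+\mathrm i0)}{\pi x}=\sqrt{\frac2\pi}\Big(\frac\pi2\sqrt{1-x}+\sqrt x\,L(x)-2\sqrt{x(1-x)}\Big).$$
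This is (1). Since $F_1$ is right-continuous by dominated convergence and $F_1(1)=0$, the formula holds on all of $(0,1]$. In particular, $F_1$ is continuous. So for $x\in(0,1]$, the nonnegative variable $\Phi(x)-\Phi(x-)$ has mean zero and vanishes almost surely.

Lastly,
$$\sqrt{2\pi x(1-x)}\;F_1'(x)=\sqrt{1-x}\,L(x)-\frac\pi2\sqrt x+4x-3 .$$
The right side is convex, because $\sqrt{1-x}\,L(x)=\sum_{r\ge1}(1-x)^r/(2r-1)$. It tends to $+\infty$ at $0$ and is negative at $1$, so it has exactly one zero. ∎

**Theorem 3.12.** *Almost surely, the jumps of $\Phi$ are upward and dense in $(0,1)$. For every $\delta>0$,*
$$\mathbb E\,\big|\{x\in(0,1):\Phi(x)-\Phi(x-)>\delta\}\big|=\frac{\exp(-\delta^2/2)}{\delta^2}.$$

*Proof.* The jumps are upward by Lemma 3.3. Apply Lemma 3.8 again to each $\mathbf e_w$, and iterate. This produces nested pieces $w\subseteq[0,1]$ of generations $1,2,\dots$, each with a standard excursion $\mathbf e_w$ independent of $|w|$. Define $\Psi_w$ as in Lemma 3.8.

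By (10), $\Psi_w$ is the sum of a function $C_w$ and the functions $\Psi_{w'}$ of the children of $w$. Here $C_w$ is a rescaled copy of $C$ supported on $w$. Since $C$ is continuous on $[0,1]$ with $C(0)=\Phi(0)$ and $C(1)=0$, the only jump of $C_w$ is at $u_w$, and its size is $\sqrt{|w|}\,T\mathbf e_w(0)$. The points $u_w$ are distinct, because the left end of a piece is interior to its parent.

By (9), the pieces of the first generation satisfy $\mathbb E\sum|w|^s=1/(2s-1)$ for $s>1/2$. Hence those of generation $k$ satisfy
$$\mathbb E\sum|w|^s=(2s-1)^{-k}. \tag{13}$$
In particular, $\mathbb E\sum(\sup\Psi_w)^4=3^{-k}\,\mathbb E(\sup\Phi)^4$ in generation $k$. Pieces of one generation are disjoint, and $0\le C_w\le\Psi_w$. So, almost surely, $\sum C_w$ converges uniformly within each generation, and the remainder $\sum\Psi_w$ of generation $k$ tends uniformly to $0$. Therefore the jumps of $\Phi$ in $(0,1)$ are exactly those of the functions $C_w$, and each of these is positive.

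The pieces of each generation have total length $1$, by (13) with $s=1$. Their maximum length tends to $0$, by (13) with $s=2$. So the jumps are dense.

Summing (13) over $k\ge1$ gives, for $s>1$,
$$\mathbb E\sum_{\text{all }w}|w|^s=\frac1{2s-2}=\int_0^1\Delta^s\,\frac{d\Delta}{2\Delta^2}.$$
A finite measure on $[0,1]$ is determined by its moments. Applying this after weighting by $\Delta^2$, we see that the lengths of all pieces have intensity $d\Delta/(2\Delta^2)$ on $(0,1)$. By Lemma 3.9, the expected number of jumps larger than $\delta$ is
$$\int_0^1\exp\Big(-\frac{\delta^2}{2\Delta}\Big)\frac{d\Delta}{2\Delta^2}=\frac{\exp(-\delta^2/2)}{\delta^2}.$$
∎

### 3.5 The Scaling Limit

It remains to combine the deterministic and Brownian results.

**Theorem 3.13.** *Let $\alpha$ be uniform in $\mathrm{PF}_n$. As $n\to\infty$,*
$$(Q_\alpha,\Phi_\alpha)\longrightarrow(\mathbf e,\Phi)$$
*in distribution, for the uniform topology in the first coordinate and the $M_1$ topology on $[-1,1]$ in the second. Moreover, for each fixed $x\in(0,1]$, the following limits hold in distribution and with all moments:*
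$$\frac{\phi_{i_n(x)}(c_{\alpha'})}{\sqrt n}\longrightarrow\Phi(x),\qquad\frac{\phi_1(c_\alpha)}{\sqrt n}\longrightarrow\Phi(U),\qquad\frac{\max_i\phi_i(c_\alpha)}{\sqrt n}\longrightarrow\sup\Phi .$$

*Proof.* By Lemma 2.1, the pairs $(Q_\alpha,\|Q_\alpha\|)$ are tight. By Skorokhod's representation theorem, every subsequence has a further subsequence along which they can be coupled to converge almost surely, the first coordinate to $\mathbf e$. Since $\Phi_\alpha$ is a function of $Q_\alpha$, Theorem 3.6 applies almost surely. It gives the $M_1$ convergence and the convergence of the maximum.

By (5), it also gives convergence at every continuity point of $\Phi$. Almost surely, these include the fixed point $x$ (Theorem 3.11) and the independent point $U$. The entries of $\alpha$ are exchangeable, so $\phi_1(c_\alpha)/\sqrt n$ has the law of $\Phi_\alpha(U)$. This proves all the limits in distribution.

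Finally, $\sup\Phi_\alpha\le6\max\{1,\|Q_\alpha\|\}+\delta_n$ by Lemma 3.5. Every moment of this bound is bounded in $n$ by Lemma 2.1, so the moments converge. ∎

**Remark 3.14.** The point $x=0$ must be excluded, which is why we extend by zero. If only one car prefers spot $1$, then that car pays nothing. This has probability $n\cdot n^{n-2}/(n+1)^{n-1}\to\exp(-1)$, whereas $\Phi(0)>0$ almost surely.

## 4 Conclusion

One could instead let the cars arrive in order of preference and charge each its own displacement, $i-a_i'$. This number lies between $q(a_i'-1)$ and $q(a_i')$, so the resulting profile converges to $\mathbf e$. The limiting charge $\mathbf e(U)$ has the same mean as $\Phi(U)$, but its second moment is $\int_0^13x(1-x)\,dx=1/2$ rather than $2/3$. On a long random street, then, the Shapley value is the less equal of the two rules, even though it averages over all arrival orders.

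Several questions remain. We do not know the law of the limiting largest share $\sup\Phi$, or a closed form for the density of $\Phi(U)$. Theorem 3.12 concerns the limit, and it would be interesting to describe the window of cars across which a jump forms at finite $n$. Finally, one may ask for the analogue of (1) when the number of spots exceeds the number of cars by a multiple of $\sqrt n$.
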